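\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,framed}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{claim}[theorem]{Claim}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\shrink}{\operatorname{shrink}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\DM}{\texttt{DiscrepancyMonitor}}
\newcommand{\Sieve}{\texttt{Sieve}}
\newcommand{\Cover}{\texttt{Cover}}
\newcommand{\Factor}{\texttt{Factor}}
\newcommand{\Reuse}{\texttt{Reuse}}
\newcommand{\Test}{\texttt{Test}}

\title{An Instance-Optimal Sparse Vector Technique}
\author{Claude}
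\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The sparse vector technique lets a private algorithm pay only for the \emph{meaningful} queries, those whose value is not where the analyst expects it to be. We determine what these queries cost. Consider the matrix with a row for each meaningful query and a column for each record that is actually in the database. We give one differentially private algorithm whose error, on every database and every adaptively chosen stream of linear queries, is at most the hereditary discrepancy of this matrix (plus one), times a factor polylogarithmic in the numbers of queries, records and domain elements. The algorithm is told nothing about the matrix in advance, and its running time is polynomial in the domain size.

Up to this factor, no private algorithm can answer the meaningful queries more accurately on all subsets of the database, even one designed for this database and these queries. Earlier discrepancy bounds use a column for every element of the domain, and can be polynomially larger. To our knowledge the result is new even when all queries are known in advance and all must be answered.
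\end{abstract}

\section{Introduction}

Differential privacy asks that the output of a computation have nearly the same distribution whether or not any one record is included.

\begin{definition}[\cite{DMNS06}]
An algorithm $M$ is \emph{$(\eps,\delta)$-differentially private} if $\Pr[M(S)\in E]\le e^{\eps}\Pr[M(S')\in E]+\delta$ for all events $E$ and all databases $S,S'$ that differ by the addition or removal of one record.
\end{definition}

Let $S$ be a database of at most $n$ records from a finite domain $X$. A \emph{linear query} is a function $f:X\to[-1,1]$, and its value is $f(S)=\sum_{x\in S}f(x)$. Answering $m$ such queries with independent noise gives error about $\sqrt m$. There are two classical ways to do better.

\paragraph{Paying only for meaningful queries.}
Suppose that we need the value of a query only if it exceeds a threshold. If $c$ queries do so, the sparse vector technique~\cite{DNRRV09} has error about $\sqrt c$. Kaplan, Mansour and Stemmer~\cite{KMS21} improved this to about $\sqrt{k^*}$, where $k^*$ is the largest number of such queries to which one record of $S$ contributes. Their bound ignores the queries below the threshold, and it also ignores the elements of $X$ that are not in $S$. It does not exploit relations among the queries: asking one query $k$ times costs $\sqrt k$.

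\paragraph{Paying less for related queries.}
Such relations are captured by the factorization norm
\[
\gamma_2(A)=\min_{A=PQ}\ (\text{largest $\ell_2$ norm of a row of }P)\cdot(\text{largest $\ell_2$ norm of a column of }Q),
\]
which equals the hereditary discrepancy of $A$ up to logarithmic factors~\cite{MNT20}. If $A$ has a row for every query and a column for every element of $X$, then measuring the rows of $Q$ with Gaussian noise and applying $P$ gives error about $\gamma_2(A)$. This is essentially optimal for the worst database~\cite{NTZ13,ENU20}. But it pays for every query, meaningful or not, and for every record that might have been in the database.

\subsection{Our contributions}

We show that the right price is the $\gamma_2$ norm of the part of the matrix that matters. In round $i\le m$ the analyst submits a query $f_i$ and a closed interval $I_i$, and may choose both adaptively. The query is \emph{meaningful} if $f_i(S)\notin I_i$. The algorithm returns either a number $a_i$, whose \emph{error} is $|a_i-f_i(S)|$, or the symbol $\bot$, whose error is $\dist(f_i(S),I_i)$. The interval $(-\infty,t]$ gives a threshold test, a single point tests a guess, and the empty interval demands a numerical answer. Let
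\[
\gamma^*_i=\gamma_2\Big(\big(f_s(x)\big)_{s\le i\text{ meaningful},\ x\in S}\Big),
\qquad
L=\Big\lceil\log_2\frac{16\,m\,n\,|X|}{\delta\beta}\Big\rceil .
\]

\begin{theorem}\label{thm:main}
For all $\eps,\delta,\beta\in(0,1]$ there is an $(\eps,\delta)$-differentially private algorithm with the following guarantee. For every database of at most $n$ records and every adaptive analyst, with probability at least $1-\beta$, the error in every round $i$ is $O\big((1+\gamma^*_i)\,L^{15}/\eps\big)$.
\end{theorem}

The algorithm does not know $\gamma_i^*$, and the analyst may know $S$. For constant $\eps$, the next theorem shows that the bound is optimal instance by instance, up to the polylogarithmic factor. We write $\gamma_2(F,Y)$ for the norm of the matrix $(f(x))_{f\in F,x\in Y}$.

\begin{theorem}\label{thm:lower}
Fix a database $S$ and a list of queries $F$. Every $(1,\frac12)$-differentially private algorithm that returns numerical answers to $F$ has root mean squared error at least $\gamma_2(F,S)/4$, for some query in $F$ and some sub-database of $S$.
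\end{theorem}

\begin{example}
Take $m=n$ counting queries, all meaningful, and $|X|=n^2$. Suppose that the $i$th query holds for exactly the first $i$ records of $S$, in an order unknown to the algorithm, and is random on the rest of $X$. Then $k^*=n$, and the $\gamma_2$ norm over the whole domain is $\Theta(\sqrt n)$. Both bounds above give about $\sqrt n$, as does private multiplicative weights~\cite{HR10}. However, $\gamma^*_m=O(\log n)$, so our error is polylogarithmic.
\end{example}

\begin{remark}
We have not optimized the exponent of $L$. The algorithm of~\cite{KMS21} has no dependence on $|X|$, and Theorem~\ref{thm:main} does not subsume that feature. For a bound in terms of $\gamma^*$, some power of $\log|X|$ is unavoidable (Remark~\ref{rem:domain}).
\end{remark}

\subsubsection{Our algorithm}

The following outline omits several details.

\begin{framed}
\noindent\textbf{Algorithm \DM\ (outline).} Keep a public set $U\subseteq X$, initially $X$, and a list of functions that have been measured with noise. Given a query $f$:
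\begin{enumerate}[itemsep=0pt,topsep=3pt]
\item Write $f\cdot 1_U$ as a combination of measured functions plus a leftover $r$. Predict $r(S)$ by multiplicative weights.
\item Privately test whether the prediction is good or the query is not meaningful. If so, answer at no cost.
\item Otherwise \emph{commit} $f$: measure $r$, charge each element $x$ the amount $r(x)^2$, and update the weights. Then privately expel elements from $U$ until the committed queries have small $\gamma_2$ norm on $U$.
\item Pass the expelled elements to another copy of the algorithm.
\end{enumerate}
\end{framed}

The factorization in Step 1 must be public, so it cannot be fitted to the columns of $S$. Step 3 supplies a public stand-in for these columns: a set $U$ that contains most of $S$ and on which the committed queries are almost as simple as they are on $S$.

\medskip\noindent\textbf{First challenge.} \emph{The set $U$ is revised after every commitment, and each revision looks at the data. Why does this not bring back the cost of composition?}

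\smallskip\noindent\textbf{Resolution.} We keep a public weight on each element. A revision first extracts all the structure that is visible in the weighted domain, which is free. It then consults only the records in the remaining set $Z$. As $Z$ has no structure of its own, whatever simple subset the data points to has less than half of its weight. We expel the rest of $Z$ and double the weights of the survivors. The total weight never grows, so each record is consulted only logarithmically many times.

\medskip\noindent\textbf{Second challenge.} \emph{Revisions also expel some records of $S$, a polylogarithmic number per commitment on average. Why is anything left?}

\smallskip\noindent\textbf{Resolution.} The quantity $\sum r(x)^2$ that bounds the privacy loss of $x$ also bounds the regret of multiplicative weights. As a result, a copy that holds $n$ records commits only $n/\mathrm{polylog}$ queries. It expels at most half of its records, and logarithmically many copies suffice.

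\subsubsection{Applications}

Every upper bound on discrepancy now gives an online private algorithm, and its hypothesis need hold only for the records that are present. Besides $\sqrt{k^*}$ and $\sqrt n$, we obtain error about $\sqrt d$ if the meaningful queries have rank $d$ on $S$, and about $n^{1/2-1/(2d)}$ if they have constant VC dimension $d$ on $S$. We also answer arbitrary adaptive counting queries with error about $\sqrt{f_i(S)}$. See Section~\ref{sec:apps}.

\subsection{Related work}

The closest work on the sparse vector side is~\cite{KMS21}. Related forms of accounting appear in~\cite{GLMRT10,BSU17,FZ21,CL23}, and Lemma~\ref{lem:charge} is a variant of their arguments. Algorithms that are nearly optimal for each set of queries, in the worst case over databases, appear in~\cite{HT10,NTZ13,ENU20}. Lower bounds of the type of Theorem~\ref{thm:lower} go back to~\cite{MN12}. Optimality with respect to subsets of the database was studied for estimation problems in~\cite{DKSS23}, and private subspace learning in~\cite{SS21}.

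Nikolov and Tang~\cite{NT26} study the private online release of adaptive linear queries. Two of our tools, Lemmas~\ref{lem:factor} and~\ref{lem:reuse}, belong to that problem; see also~\cite{GLL26} on adaptivity. We claim no novelty for their statements, and prove the versions we need. Our contribution is the passage from the whole matrix to the meaningful rows and the actual columns.

We also borrow Clarkson's reweighting~\cite{Cla95}, the dyadic blocks of~\cite{DNPR10,CSS11}, the second-order update of~\cite{CMS07}, and, from~\cite{NTZ13}, the splitting of a set of vectors into low-dimensional pieces of decreasing length.

\section{Preliminaries}

\paragraph{Notation.} A database is a multiset, and $S\cap Z$ denotes its records that lie in $Z\subseteq X$. We set $\dist(v,\emptyset)=\infty$. All constants in $O(\cdot)$ are absolute, and $\|\cdot\|_*$ is the sum of the singular values. An interactive algorithm is private if the analyst's view is private for every analyst. We may assume that the analyst is deterministic.

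\paragraph{The factorization norm.} We use the following standard facts (see~\cite{MNT20}).
\begin{enumerate}[label=(G\arabic*),itemsep=0pt]
\item $\gamma_2$ is a norm. It does not increase when rows or columns are deleted or repeated. For a block diagonal matrix it is the maximum over the blocks.
\item $\gamma_2(A)$ is at most the largest $\ell_2$ norm of a column, and at most the largest $\ell_2$ norm of a row.
\item If $aa^{\mathsf T}\preceq K$ for every column $a$ of $A$, then $\gamma_2(A)^2\le\max_s K_{ss}$.
\item If $A$ has $b$ rows and $w\ge0$, then $\|A\operatorname{diag}(w)^{1/2}\|_*\le\gamma_2(A)\sqrt{b\sum_xw(x)}$.
\end{enumerate}

\paragraph{Three random steps.} Given parameters $\sigma$ and $\eps_0$, we use the following operations.
\begin{itemize}[itemsep=0pt]
\item A \emph{measurement} of a number $u=u(S)$ returns $u+N(0,\sigma^2)$.
\item $\Test(u)$ \emph{fires} with probability $1/(1+e^{-u/\sigma})$.
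\item A \emph{selection} has at most $|X|$ candidates $z$, each with a public function $c_z:X\to[0,1]$. It picks $z$ with probability proportional to $e^{\eps_0c_z(S)}$. The score $c_z(S)$ of the chosen candidate is within $t/\eps_0$ of the best, except with probability $|X|e^{-t}$~\cite{MT07}.
\end{itemize}
Fix databases $S,S'$ that differ in a record $x$, in either direction, and fix $\lambda\ge1$. Put $h=(u(S)-u(S'))/\sigma$. The \emph{charge} of a measurement is $5\lambda h^2$. The charge of a test is $5\lambda h^2$ if it fires and $0$ otherwise. The charge of a selection that picks $z$ is $4\eps_0c_z(x)$.

\begin{lemma}\label{lem:charge}
Assume that $4\lambda\eps_0\le1$, and that $\lambda|h|\le1/5$ in the case of a test. Run one step on $S$, and let $\Lambda$ be the log-likelihood ratio of its outcome between $S$ and $S'$. Then $\E\,e^{\lambda(\Lambda-\mathrm{charge})}\le1$.
\end{lemma}

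\begin{proof}
For a measurement, $\E e^{\lambda\Lambda}=e^{\lambda(\lambda+1)h^2/2}\le e^{5\lambda^2h^2}$.

For a test, let $b$ indicate firing and let $q=\E b$. Then $\Lambda=hb+\ln\E e^{-hb}$, and $\ln\E e^{ab}\le q(e^a-1)\le q(a+a^2)$ for $|a|\le1$. Take $a=\lambda h-5\lambda^2h^2$, so that $|a|\le2\lambda|h|$. The logarithm of the expectation in the lemma is at most
\[
q\,(a+a^2-\lambda h+\lambda h^2)\le q\,(-5\lambda^2h^2+4\lambda^2h^2+\lambda h^2)\le0 .
\]

For a selection, write $c=c_z(x)$. If $S$ is the larger database, then $\Lambda\le\eps_0c$ and we are done. Otherwise $\Lambda\le\ln\E e^{\eps_0c}\le2\eps_0\E c$, while $\E e^{-4\lambda\eps_0c}\le1-2\lambda\eps_0\E c\le e^{-2\lambda\eps_0\E c}$.
\end{proof}

\section{Algorithm \DM\ and its Analysis}

The algorithm has three subroutines. The first, \Sieve, is the main one. It has a parameter $\Gamma\ge1$ and keeps a state between calls. A call receives a list $F$ of at most $m$ queries and a set $U\subseteq X$ containing no previously expelled element, and it expels some elements from $U$.

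\begin{lemma}\label{lem:sieve}
Algorithm \Sieve\ has the following properties.
\begin{enumerate}[itemsep=0pt]
\item After every call, $\gamma_2(F,U)=O(\Gamma L^4)$. If $\Gamma\ge\sqrt m$, nothing is expelled.
\item It accesses $S$ only through selections. Over any sequence of calls, and for every $x\in X$, the sum of $c_z(x)$ over the chosen candidates $z$ is at most $L^2$.
\item If $\gamma_2(F,S)\le\Gamma$ and $|S|\le n$, then except with probability $2^{-3L}$ the call expels $O(|F|L/\eps_0)$ records of $S$.
\end{enumerate}
\end{lemma}

The second, \Factor, factorizes a public matrix whose rows arrive online.

\begin{lemma}\label{lem:factor}
There is a deterministic online algorithm with a parameter $\Gamma_1\ge1$ that behaves as follows on any sequence of at most $m$ functions $g_s:X\to[-1,1]$ whose matrix has $\gamma_2$ norm at most $\Gamma_1$. It keeps a list $R$ of functions, initially empty. Given $g_s$, it writes
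\[
g_s=\sum_{\phi\in R}\ell_\phi\,\phi+r_s,\qquad\|\ell\|_2^2\le L,\qquad r_s\in\operatorname{span}(g_1,\dots,g_s),
\]
and then appends at most $L$ functions to $R$. For every $x\in X$, both $\sum_{\phi\in R}\phi(x)^2$ and $\sum_sr_s(x)^2$ are at most $(10\Gamma_1L^2)^2$.
\end{lemma}

The third, \Reuse, lets us combine old measurements with adaptively chosen coefficients.

\begin{lemma}\label{lem:reuse}
Suppose that each coordinate of a vector $\theta\in\R^{mL}$ is measured $10L$ times. There is a deterministic online algorithm that receives at most $m$ vectors $\ell$ with $\|\ell\|_2^2\le L$ and estimates each $\ip{\ell}{\theta}$, reading only measurements of coordinates in the support of $\ell$. Its errors do not depend on $\theta$. If each $\ell$ is a fixed function of the earlier errors, then except with probability $2^{-3L}$ all errors are $O(\sigma L^{5/2})$.
\end{lemma}

We prove Lemma~\ref{lem:sieve} in Section~\ref{sec:sieve}, and the other two in the appendices. First we derive Theorem~\ref{thm:main} from them.

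The algorithm runs in phases, each with a guess $\Gamma$ for $\gamma^*$. A phase uses the parameters
\begin{gather*}
\Gamma_1=c_1\Gamma L^5,\qquad B=10\Gamma_1L^2,\qquad \sigma=c_2BL^2/\eps,\qquad \eps_0=\eps/(8L^4),\\
P=c_3L^2/\eps_0,\qquad \alpha=c_4PBL,\qquad \Delta=5L\alpha,
\end{gather*}
where $c_1,\dots,c_4$ are large enough constants, chosen in this order. Thus $\Delta=O(\Gamma L^{15}/\eps)$. Let $\shrink(e)=\operatorname{sign}(e)\max\{|e|-4\alpha,0\}$. A \emph{dyadic block} of a list is the sublist in positions $a2^h+1,\dots,(a+1)2^h$, for integers $a,h\ge0$. Every function is extended by $0$ to a dummy element $\star$, and $\mu(r)$ is the mean of $r$ under $\mu$.

\begin{framed}
\noindent\textbf{Algorithm \DM.} Begin with a phase in which $\Gamma=1$.

\smallskip\noindent\textbf{At the start of a phase,} create \emph{levels} $j=0,\dots,J$, where $J=\lfloor\log_2m\rfloor+1$. Set $U_0=X$, and $U_j=\emptyset$ for $j>0$. Level $j$ has an empty list $F_j$, the number $n_j=2Pm/2^j$, the uniform distribution $\mu_j$ on $X\cup\{\star\}$, and fresh copies of \Sieve, \Factor\ (with list $R_j$) and \Reuse.

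\smallskip\noindent\textbf{On receiving $(f,I)$:}
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item For each $j$, tentatively run \Factor\ to write $f\cdot1_{U_j}=\sum_{\phi\in R_j}\ell_\phi\phi+r_j$. Let $y_j$ be the estimate of $\sum_\phi\ell_\phi\phi(S)$ given by \Reuse. Set
\[
p=\sum_j\big(y_j+n_j\mu_j(r_j)\big),\qquad e_j=r_j(S)-n_j\mu_j(r_j),\qquad v=p+\sum_j\shrink(e_j).
\]
\item\label{st:gate} Run the \emph{gate} $\Test\big(\min\{\dist(v,I),|v-p|\}-2\Delta\big)$. If it does not fire, end the round with the following answer: $\bot$ if $\dist(p,I)\le8\Delta$ or $\dist(v,I)\le|v-p|$, and $p$ otherwise.
\item For each $j$, run $\Test(se_j-2\alpha)$ for $s=1$ and then for $s=-1$, stopping if one fires. If one fires, level $j$ \emph{commits} with sign $s$:
\begin{itemize}[itemsep=0pt,topsep=1pt]
\item Make the step of \Factor\ permanent, and append $f$ to $F_j$.
\item Measure $\phi(S)$ $10L$ times for each new $\phi\in R_j$, for use by \Reuse.
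\item Measure $e_j$ once, and call the result $\hat e_j$.
\item Multiply each $\mu_j(x)$ by $1+sr_j(x)/(2B)$, and renormalize.
\end{itemize}
Answer $p+\sum_j\hat e_j$, where the sum is over the levels that committed.
\item If $\Gamma<\sqrt m$ and $|F_j|>m/2^j$ for some $j$, start a new phase with guess $2\Gamma$. Otherwise, for each level $j$ that committed, call \Sieve\ on $U_j$ with each dyadic block of $F_j$ that ends at the last position. Move the expelled elements to $U_{j+1}$.
\end{enumerate}
\end{framed}

Level $J$ never expels anything: since $m/2^J<1$, it calls \Sieve\ only when $\Gamma\ge\sqrt m$. Hence the sets $U_j$ always partition $X$. There are at most $L$ levels and at most $L$ phases. The computation consists of linear algebra, eigenvector computations and convex quadratic programs. Their sizes and their expected number are polynomial in $m,n,|X|$ and $L$. We treat real arithmetic as exact.

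The following claim holds for every database and every outcome of the random steps.

\begin{claim}\label{cl:load}
Fix a phase, a level $j$ and an element $x$. Then $\sum_{\phi\in R_j}\phi(x)^2\le B^2$, and the sum of $r_j(x)^2$ over the rounds in which $j$ commits is at most $B^2$. Moreover, $|r_j(x)|\le B$ in every round.
\end{claim}

\begin{proof}
Let $G$ be the matrix whose rows are the functions $f\cdot1_{U_j}$ committed so far, followed by the current tentative one. By Lemma~\ref{lem:factor} it suffices to show that $\gamma_2(G)\le\Gamma_1$.

An element enters and leaves $U_j$ at most once. So the rows for which $x\in U_j$ form an interval, and column $x$ vanishes outside it. Remove the last row of this interval, and split the rest into dyadic blocks, at most two of each length. For each of these blocks $F$, the element $x$ was in $U_j$ after the call of \Sieve\ on $F$.

This writes $G$ as a sum of at most $2L+1$ matrices. One of them has at most one nonzero entry per column, and has norm at most $1$ by (G2). Each of the others uses blocks of a single length, at most one per column. After grouping its columns by block it is block diagonal, and each diagonal block has norm $O(\Gamma L^4)$ by Lemma~\ref{lem:sieve}(1). By (G1), $\gamma_2(G)=O(\Gamma L^5)$.
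\end{proof}

Theorem~\ref{thm:main} is the combination of the next two theorems.

\begin{theorem}\label{thm:utility}
If $|S|\le n$, then with probability at least $1-\beta$ the error of \DM\ in every round $i$ is $O((1+\gamma_i^*)L^{15}/\eps)$.
\end{theorem}

\begin{proof}
We condition on three events.
\begin{enumerate}[label=(\roman*),itemsep=0pt]
\item Every test with argument at least $\alpha$ fires, and no test with argument at most $-\alpha$ fires.
\item Every $y_j$ and every $\hat e_j$ has error at most $\alpha$.
\item Every call of \Sieve\ with $\gamma_2(F,S)\le\Gamma$ obeys the bound of Lemma~\ref{lem:sieve}(3).
\end{enumerate}
Event (i) and the bound on $\hat e_j$ follow from a union bound, as $\alpha/\sigma$ is at least a large multiple of $L$. For one copy of \Reuse, fix $S$ and all randomness other than its own measurement noise. Its coefficient vectors are then functions of its earlier errors, so Lemma~\ref{lem:reuse} applies. There are at most $L^2$ such copies and at most $mL^2$ calls of \Sieve. Altogether the three events hold with probability at least $1-\beta$.

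\emph{The error is at most $12\Delta$.} Since the $U_j$ partition $X$, we have $|p+\sum_je_j-f(S)|\le L\alpha$, and so $|v-f(S)|\le\Delta$. If the gate does not fire, then $\min\{\dist(v,I),|v-p|\}<3\Delta$. In this case the answer $p$ is given only if $|v-p|<3\Delta$, and the answer $\bot$ only if $\dist(v,I)<11\Delta$. If the gate fires, then every level that does not commit has $|e_j|<3\alpha$, and the error is at most $4L\alpha$.

\emph{Only meaningful queries are committed.} If the gate fires, then $\dist(v,I)>2\Delta-\alpha>\Delta$, so $f(S)\notin I$.

\emph{A phase does not end in round $i$ if $\gamma_i^*\le\Gamma$.} In this case $\gamma_2(F,S)\le\Gamma$ for every block $F$ sieved so far in the phase. Trivially $|F_0|\le m$, so let $j\ge1$, and assume $\Gamma<\sqrt m$. Before round $i$, level $j-1$ committed at most $m/2^{j-1}$ queries, and the blocks that it sieved have total length at most $Lm/2^{j-1}$. By (iii), at most $Pm/2^{j-1}=n_j$ records have entered level $j$. Let $\pi$ give mass $1/n_j$ to each of these records and the remaining mass to $\star$. The leftovers of level $j$ vanish on elements that have not entered it, so each of them satisfies $r(S)=n_j\pi(r)$.

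Let $(r^t,s^t,\mu^t)$ be the leftover, the sign and the distribution in the $t$th commitment of level $j$. Put $\eta=1/(2B)$ and $W=\sum_{x\in X\cup\{\star\}}\prod_t(1+\eta s^tr^t(x))$. Using $y-y^2\le\ln(1+y)\le y$ for $|y|\le\frac12$, together with Claim~\ref{cl:load}, we get
\[
\eta\sum_ts^t\pi(r^t)-\eta^2B^2\ \le\ \ln W\ \le\ \ln(|X|+1)+\eta\sum_ts^t\mu^t(r^t).
\]
Hence $\sum_ts^t\big(r^t(S)-n_j\mu^t(r^t)\big)\le2n_jBL$. By (i), each term exceeds $\alpha$. Therefore $|F_j|\le2n_jBL/\alpha\le m/2^j$, as required.

It follows that the guess in round $i$ satisfies $\Gamma\le\max\{1,2\gamma_i^*\}$.
\end{proof}

\begin{theorem}\label{thm:privacy}
Algorithm \DM\ is $(\eps,\delta)$-differentially private.
\end{theorem}

\begin{proof}
Fix $S,S'$ that differ in a record $x$. The \emph{transcript} lists the outcomes of all measurements, tests and selections. The only other place where the data affects the run is the comparison of $\dist(v,I)$ with $|v-p|$ in Step~\ref{st:gate}. Consider a modified run on $S'$, in which this comparison uses the value $v(S)$. The run on $S$ and the modified run on $S'$ then have the same state whenever their transcripts so far agree.

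By Claim~\ref{cl:load}, $|e_j(S)-e_j(S')|=|r_j(x)|\le B\le\alpha$. If $|e_j(S)|<3\alpha$, then $\shrink(e_j)$ vanishes on both databases. Thus
\begin{equation}\label{eq:sens}
|v(S)-v(S')|\le\sum_{j:\,|e_j(S)|\ge3\alpha}|r_j(x)|\le LB\le\Delta/5 .
\end{equation}
Call a transcript \emph{regular} if every test whose argument on $S$ is at least $\alpha$ fires. The run on $S$ is regular except with probability $\delta/2$.

On regular transcripts the modification changes nothing. Indeed, the comparison matters only if the gate does not fire and $\dist(p,I)>8\Delta$. Then, on $S$, the smaller of the two distances is below $3\Delta$ and the larger is above $5\Delta$. By~\eqref{eq:sens}, their order is the same on $S'$.

Let $\lambda=4\ln(2/\delta)/\eps\le4L/\eps$. Every test has $|h|\le LB/\sigma=\eps/(c_2L)$, so the hypotheses of Lemma~\ref{lem:charge} hold. Hence $\exp(\lambda\sum(\Lambda-\mathrm{charge}))$ is a supermartingale under the run on $S$. By Markov's inequality, except with probability $\delta/2$,
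\begin{equation}\label{eq:loss}
\textstyle\sum\Lambda\le\sum\mathrm{charge}+\eps/4 .
\end{equation}

We now bound the charges on a regular transcript. By Lemma~\ref{lem:sieve}(2), the selections of all levels and phases are charged at most $4\eps_0L^4=\eps/2$. For the other steps, we sum $(\sigma h)^2$ within one phase using Claim~\ref{cl:load}.
\begin{itemize}[itemsep=0pt]
\item The measurements for \Reuse\ contribute at most $10L^2B^2$.
\item The measurements of the $e_j$, and the tests of Step 3 that fire, contribute at most $2LB^2$.
\item If the gate fires, then by regularity every level in the sum~\eqref{eq:sens} commits. By Cauchy--Schwarz, the gate has $(\sigma h)^2\le L\sum_jr_j(x)^2$, summed over the levels that commit. So the gates that fire contribute at most $L^2B^2$.
\end{itemize}
Over all phases, these steps are charged at most $5\lambda\cdot13L^3B^2/\sigma^2\le260\eps/c_2^2\le\eps/4$.

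By~\eqref{eq:loss}, with probability at least $1-\delta$ the transcript on $S$ is regular and has likelihood ratio at most $e^\eps$. Such a transcript has the same density, and yields the same answers, in the modified and the true runs on $S'$. The theorem follows.
\end{proof}

\subsection{The sieve}\label{sec:sieve}

The state of \Sieve\ is a weight $\omega(x)$ for each $x\in X$, initially $1$. Its main step brings all of $U$ close to a subspace of low dimension.

\begin{framed}
\noindent\textbf{Algorithm $\Cover(F,k)$,} where $1\le k\le b=|F|$.

\smallskip\noindent Let $a_x=(f(x))_{f\in F}\in\R^b$, $\rho=\Gamma^2b/k$ and $T=4kL^2$. Start with the subspace $V=\{0\}$. At all times, $d_x=\dist(a_x,V)^2$, and $u_x$ is the unit vector along the component of $a_x$ orthogonal to $V$.
\begin{enumerate}[itemsep=1pt,topsep=3pt]
\item \emph{Public stage.} Let $Z=\{x\in U:d_x>2\rho\}$. While $Z\neq\emptyset$ and some unit vector $u\perp V$ has $\sum_{x\in Z}\omega(x)\ip{u}{u_x}^2\ge\omega(Z)/(4T)$, add $u$ to $V$ and update $Z$.
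\item \emph{Private stage.} Keep $Z$ fixed, and repeat $T$ times: let $Y=\{x\in Z:d_x>\rho\}$; if $Y\ne\emptyset$, run a selection among $z\in Y$ with $c_z(x)=\ip{u_z}{u_x}^2\,1_Y(x)$, and add $u_z$ to $V$.
\item Expel every $x\in Z$ with $d_x>\rho$. Double the weights of the other elements of $Z$.
\end{enumerate}
\end{framed}

\begin{claim}\label{cl:cover}
Algorithm \Cover\ satisfies the following.
\begin{enumerate}[label=(\alph*),itemsep=0pt]
\item At the end, $\dim V=O(kL^4)$, and $d_x\le2\rho$ for all $x\in U$.
\item Over any sequence of calls, the sum of $c_z(x)$ over the chosen $z$ is at most $L^2$.
\item Suppose that $\gamma_2(F,S)\le\Gamma$, that $|S|\le n$, and that every chosen score is within $\zeta$ of the best. Then at most $2k\zeta$ records are expelled.
\end{enumerate}
\end{claim}

\begin{proof}
For a threshold $\rho'\in\{\rho,2\rho\}$, let $\psi(x)=1+\ln(d_x/\rho')$ if $d_x>\rho'$, and $\psi(x)=0$ otherwise. Since $d_x\le b$, we have $\psi(x)\le1+\ln k\le L$. Adding a unit vector $u\perp V$ multiplies $d_x$ by $1-\ip{u}{u_x}^2$. Consequently,
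\begin{equation}\label{eq:psi}
\text{if $d_x>\rho'$, then adding $u$ decreases $\psi(x)$ by at least $\ip{u}{u_x}^2$.}
\end{equation}

(b) Suppose that $Z\ne\emptyset$ after the public stage, and let $u_x^0$ be the unit vectors at that moment. Let $\Pi$ project onto the span of the at most $T$ orthonormal vectors added in the private stage. None of them could have been added in the public stage, so
\[
\sum_{x\in Z}\omega(x)\|\Pi u_x^0\|^2<\omega(Z)/4 .
\]
If $x\in Z$ survives, then $d_x$ has dropped by more than half, so $\|\Pi u^0_x\|^2>1/2$. The survivors therefore have weight less than $\omega(Z)/2$ before the doubling. It follows that the elements of $X$ that have not been expelled always have total weight at most $|X|$. Each time $x$ takes part in a private stage it is expelled or its weight doubles, so this happens at most $\log_2|X|+1\le L$ times. By~\eqref{eq:psi} with $\rho'=\rho$, its values $c_z(x)$ sum to at most $L$ in each such stage.

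(a) The bound on $d_x$ is immediate. For the dimension, take $\rho'=2\rho$ and $\Psi=\sum_{x\in Z}\omega(x)\psi(x)$. While $Z\neq\emptyset$ we have $1\le\Psi\le L\omega(Z)\le L|X|$. By~\eqref{eq:psi}, each public step multiplies $\Psi$ by at most $1-1/(4TL)$. So there are $O(TL^2)=O(kL^4)$ public steps.

(c) Consider a private step, and let $N=|S\cap Y|$. The matrix with columns $u_y$, $y\in S\cap Y$, is obtained from the columns $a_y$ by scaling each by at most $\rho^{-1/2}$ and applying a projection. By (G4), its singular values satisfy $\sum s_i\le\Gamma\sqrt{bN/\rho}=\sqrt{kN}$. Also $\sum s_i^2=N$. H\"older's inequality gives $(\sum s_i^2)^3\le(\sum s_i)^2\sum s_i^4$, and hence
\[
\sum_{z,y\in S\cap Y}\ip{u_z}{u_y}^2=\sum s_i^4\ge N^2/k .
\]
So some candidate has score at least $N/k$. If $N>2k\zeta$, the chosen one has score at least $N/(2k)$.

Take $\rho'=\rho$ and $\Psi=\sum_{y\in S\cap Y}\psi(y)$, so that $N\le\Psi\le LN\le Ln$. By~\eqref{eq:psi}, each step with $N>2k\zeta$ multiplies $\Psi$ by at most $1-1/(2kL)$. If $N>2k\zeta$ held to the end, we would have $1\le\Psi\le Ln\,e^{-2L}<1$, a contradiction.
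\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:sieve}]
Algorithm \Sieve\ repeats the following until $F$ is empty. Let $b=|F|$ and $q=\lfloor\log_2b\rfloor$. Run $\Cover(F,2^i)$ for $i=0,\dots,q$, obtaining subspaces $V_i$. Let $\Pi_i$ project onto $V_0+\dots+V_i$, with $\Pi_{-1}=0$ and $\Pi_{q+1}$ the identity. Set
\[
K=(q+2)\sum_{i=0}^{q+1}\frac{4\Gamma^2b}{2^i}\,\Pi_i ,
\]
and remove from $F$ the $\lceil b/2\rceil$ queries with the smallest diagonal entries of $K$.

For $x$ still in $U$, write $a_x=\sum_{i=0}^{q+1}(\Pi_i-\Pi_{i-1})a_x$. The $i$th term lies in the range of $\Pi_i$. Its squared norm is at most $4\Gamma^2b/2^i$, trivially for $i=0$ and by Claim~\ref{cl:cover}(a) otherwise. By Cauchy--Schwarz, $a_xa_x^{\mathsf T}\preceq K$. Since $\tr\Pi_i=O(2^iL^4)$, we have $\tr K=O(\Gamma^2bL^6)$. So the removed queries have diagonal entries $O(\Gamma^2L^6)$, and by (G3) their $\gamma_2$ norm on $U$ is $O(\Gamma L^3)$. There are at most $L$ repetitions, and $U$ only shrinks. The triangle inequality gives the bound in (1). If $\Gamma\ge\sqrt m$, then $\rho\ge b$ in every call of \Cover, so $Z$ is empty.

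Part (2) is Claim~\ref{cl:cover}(b). For (3), the values of $k$ in all calls of \Cover\ sum to at most four times the original $|F|$. There are thus at most $16mL^2$ selections. Except with probability $2^{-3L}$, all of them are within $\zeta=O(L/\eps_0)$ of the best. Now apply Claim~\ref{cl:cover}(c).
\end{proof}

\section{Optimality and Applications}\label{sec:apps}

The lower bound follows from a Cram\'er--Rao argument: every private algorithm yields a factorization.

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Write $S=\{x_1,\dots,x_N\}$. Let $u\in\{0,1\}^N$ be uniform, and run the algorithm on $S_u=\{x_i:u_i=1\}$ to obtain answers $a=(a_f)_{f\in F}$. We may assume that these have finite second moments. Put
\[
\pi_i=\E[u_i\mid u_{-i},a],\qquad v_i=\E[\pi_i(1-\pi_i)],\qquad s_i=(u_i-\pi_i)/v_i .
\]
By privacy, any guess of $u_i$ from $(u_{-i},a)$ errs with probability at least $(1-\delta)/(1+e^\eps)$. Hence $v_i\ge\frac12\E\min\{\pi_i,1-\pi_i\}\ge\frac1{16}$.

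The variable $s_i$ is orthogonal to every function of $(u_{-i},a)$. It also satisfies $\E[u_is_i]=1$ and $\E s_i^2=1/v_i\le16$. Therefore
\[
\E\big[(f(S_u)-a_f)\,s_i\big]=f(x_i)\qquad\text{for all $f$ and $i$.}
\]
This factorizes the matrix through a Hilbert space, so $\gamma_2(F,S)\le4\max_f\big(\E(f(S_u)-a_f)^2\big)^{1/2}$. Some value of $u$ attains the average.
\end{proof}

Passing to a sub-database does not increase $\gamma_2(F,S)$. So our algorithm, run with empty intervals, attains this bound on all sub-databases up to the factor in Theorem~\ref{thm:main}. To compare mean squared errors, take $\beta=1/n^2$ and clip the answers to $[-n,n]$.

\begin{remark}\label{rem:domain}
The dependence on $|X|$ cannot be removed. The Boneh--Shaw fingerprinting code~\cite{BS98} has $n$ codewords of length $m=\tilde O(n^3)$, and they form a chain in $X=\{0,1\}^m$. The $m$ coordinate queries therefore have $\gamma_2$ norm $O(\log n)$ on the code and on its subsets. By the reduction of~\cite{BUV14}, no $(1,o(1/n))$-private algorithm has error at most $n/3$ on all such databases. A factor of $(\log|X|)^{1/3-o(1)}$ is thus necessary.
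\end{remark}

Below, $\tilde O$ hides factors polynomial in $L$ and $1/\eps$.

\begin{corollary}
Let $A$ be the matrix of the meaningful queries on $S$. Algorithm \DM\ has error $\tilde O(1+E)$ for each of the following values of $E$ simultaneously.
\begin{enumerate}[itemsep=0pt]
\item The largest $\ell_2$ norm of a column of $A$, which is at most $\sqrt{k^*}$.
\item The largest $\ell_2$ norm of a row of $A$, which is at most $\sqrt n$.
\item $\sqrt{\operatorname{rank}A}$.
\item $\sqrt s$, if $A$ is Boolean and, in some order of the records, each row is a union of at most $s$ intervals. The same holds with rows and columns exchanged.
\item $n^{1/2-1/(2d)}$, if $A$ is Boolean and its rows have constant VC dimension $d\ge1$.
\end{enumerate}
\end{corollary}

\begin{proof}
Items 1 and 2 are (G2). Item 3 is the bound $\gamma_2(A)\le\sqrt{\operatorname{rank}A}$ for matrices with entries in $[-1,1]$~\cite{LMSS07}. In item 4, each row is a sum of $O(sL)$ indicators of dyadic blocks and each record lies in at most $L$ blocks, so $\gamma_2(A)=O(\sqrt sL)$. In item 5, the hereditary discrepancy is $\tilde O(n^{1/2-1/(2d)})$~\cite{MWW93}, and $\gamma_2$ exceeds it by a factor of $O(\log m)$ at most~\cite{MNT20}.
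\end{proof}

The intervals can also be used to declare the \emph{large} values uninteresting. This gives an online, adaptive counterpart of the relative error guarantee of~\cite{GGK25}.

\begin{corollary}
There is an $(\eps,\delta)$-differentially private algorithm that, with probability at least $1-\beta$, answers each of $m$ adaptive queries $f_i:X\to[0,1]$ with error $\tilde O(1+\sqrt{f_i(S)})$.
\end{corollary}

\begin{proof}
Let $q=\lceil\log_2n\rceil$. Run copies $t=0,\dots,q$ of \DM\ with parameters $\eps/L$, $\delta/L$ and $\beta/L$. Privacy parameters add under concurrent composition~\cite{Lyu22,VZ23}. Copy $t<q$ uses the interval $[2^t,\infty)$, and copy $q$ uses the empty interval. The meaningful queries of copy $t$ have $\sum_{x\in S}f(x)^2\le2^t$. By (G2), its error is at most $\kappa2^{t/2}$, where $1\le\kappa=\tilde O(1)$.

Return the answer of the first copy $t$ that gives a number. If $t=0$, the error is at most $\kappa$. Otherwise copy $t-1$ answered $\bot$, so $y=2^{(t-1)/2}$ satisfies $y^2-\kappa y\le f_i(S)$. Then $y\le\kappa+\sqrt{f_i(S)}$, and the error is at most $\sqrt2\,\kappa y$.
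\end{proof}

\appendix

\section{Proof of Lemma~\ref{lem:factor}}

By (G2) we may assume that $\Gamma_1\le\sqrt m$. Let $H=\lceil\log_2m\rceil+2\le L-1$, and let $t_h=2^{2-h}$ for $h=0,\dots,H$, so that $t_H\le1/m$. Put $E=100\Gamma_1^2L^2$. The algorithm keeps subspaces $V_h\subseteq\R^X$, initially $\{0\}$, disjoint sublists $R_h\subseteq R$, initially empty, and weights $w(x)$, initially $1/|X|$. Write $|w|=\sum_xw(x)$, $\|u\|_w^2=\sum_xw(x)u(x)^2$, and
\[
C_h(u)=\|u\|_w^2+\frac{t_h}{4\Gamma_1^2}\|u\|_\infty^2 .
\]
On receiving $g$, the algorithm does the following.
\begin{enumerate}[itemsep=1pt]
\item For each $h$, add $g$ to $V_h$ if $\min_{u\in g+V_h}C_h(u)>t_h$. Then choose $u_h\in g+V_h$ with $C_h(u_h)\le t_h$.
\item For $h=1,\dots,H$, let $p_h=u_{h-1}-u_h\in V_{h-1}+V_h$ and $\Sigma_h=\frac1m\mathrm{Id}+\sum_{\phi\in R_h}\phi\phi^{\mathsf T}$. If $p_h^{\mathsf T}\Sigma_h^{-1}p_h>1$, append $p_h$ to $R$ and to $R_h$. Otherwise set $\ell_\phi=\phi^{\mathsf T}\Sigma_h^{-1}p_h$ for $\phi\in R_h$, and append $e_h=\frac1m\Sigma_h^{-1}p_h$ to $R$ only. In this case
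\[
p_h=\sum_{\phi\in R_h}\ell_\phi\phi+e_h
\qquad\text{and}\qquad
\sum_{\phi\in R_h}\ell_\phi^2+m\|e_h\|_2^2\le1 .
\]
\item Append $u_H$ to $R$. Let $r$ be the sum of the $H+1$ appended functions, and $Q$ the sum of their squares. Multiply each $w(x)$ by $1+Q(x)/E$.
\end{enumerate}
All other coefficients $\ell_\phi$ are zero. We show by induction that $|w|\le2$. Assume that this held at the start of every step so far.

Then $C_0(g)\le3<t_0$, so $V_0=\{0\}$ and $u_0=g$. Hence $g=\sum_hp_h+u_H=\sum_\phi\ell_\phi\phi+r$, with $\|\ell\|_2^2\le H$. All appended functions lie in the span of the inputs.

\emph{The dimension of $V_h$.} Suppose that $k$ functions have been added to $V_h$. At each addition, the minimax theorem gives a distribution $\nu$ on $X$ such that $g$ has squared distance more than $t_h$ from $V_h$, in the norm with weights $w+\frac{t_h}{4\Gamma_1^2}\nu$. Let $w^*$ be the current $w$ plus $\frac{t_h}{4\Gamma_1^2}$ times the sum of these $k$ distributions. Since $w$ only grows, the Gram determinant of the $k$ functions under $w^*$ exceeds $t_h^k$. By (G4) and the AM--GM inequality for singular values, it is at most $(\Gamma_1^2|w^*|/k)^k$. So $kt_h<\Gamma_1^2|w^*|\le2\Gamma_1^2+kt_h/4$, and $k\le3\Gamma_1^2/t_h$.

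\emph{The length of $R_h$.} We have $\|p_h\|_\infty^2\le16\Gamma_1^2\le16m$. Each addition to $R_h$ at least doubles $\det(m\Sigma_h)$. This determinant starts at $1$ and is at most $(1+16m^3|X|)^{\dim(V_{h-1}+V_h)}$. Hence $|R_h|\le3L\cdot4.5\,\Gamma_1^2/t_h$.

\emph{The weights.} At the time they are appended, $\|p_h\|_w^2\le6t_h$, $\|e_h\|_w^2\le2/m$ and $\|u_H\|_w^2\le1/m$. Summed over all steps so far, including the present one, these quantities total at most $81\Gamma_1^2L^2+2L+1\le E$. So $|w|$ has grown by at most $1$, which completes the induction.

Finally, $Q(x)\le16\Gamma_1^2L\le E$ in every step, and $1+y\ge2^y$ on $[0,1]$. From $w(x)\le2$ we get
\[
\sum_{\phi\in R}\phi(x)^2\le E\log_2(2|X|)\le100\Gamma_1^2L^3 .
\]
Since $r(x)^2\le L\,Q(x)$ in every step, also $\sum_sr_s(x)^2\le100\Gamma_1^2L^4$. \qed

\section{Proof of Lemma~\ref{lem:reuse}}

The proof combines the perceptron bound with a description length argument as in~\cite{DFH15}. By scaling, assume that $\sigma=1$ and $\|\ell\|_2\le1$. We must then achieve error $O(L^2)$. Let $H=10L$, and write the measurements as $y_h=\theta+z_h$, where $z_1,\dots,z_H$ are independent standard Gaussian vectors. Put
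\[
\xi=2^{-5L},\qquad \kappa=\ln(4mH/\xi),\qquad \tau=\sqrt{12H\kappa}=O(L).
\]

For each $h<H$, the algorithm keeps an approximation $c_h$, initially $0$, of the vector $d_h=y_h-y_{h+1}=z_h-z_{h+1}$. Given $\ell$, and for each $h<H$, it repeats the following \emph{update} while $|\ip{\ell}{d_h-c_h}|>\tau$: add $\pm\tau\ell$ to $c_h$, with the sign of this inner product. It then outputs $\ip{\ell}{y_1-\sum_hc_h}$. The error is
\[
\Big\langle\ell,\ z_1-\sum_{h<H}c_h\Big\rangle=\sum_{h<H}\ip{\ell}{d_h-c_h}+\ip{\ell}{z_H}.
\]
It is at most $H\tau=O(L^2)$ in absolute value if $|\ip{\ell}{z_H}|\le\tau$. We show that this holds in all rounds, with high probability.

Let $K_h$ be the total number of updates of $c_h$, and let $T_h=\sum_{h'\ge h}K_{h'}$. Each update decreases $\|d_h-c_h\|^2$ by at least $\tau^2$. So the final value of $c_h$ satisfies
\begin{equation}\label{eq:perc}
K_h\tau^2\le2\ip{c_h}{d_h}-\|c_h\|^2\le\|d_h\|^2 .
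\end{equation}
By Markov's inequality, $T_1\le2HmL/\xi<2^{H-2}$ except with probability $\xi$.

Fix $2\le h<H$, and condition on $z_1,\dots,z_{h-1}$. The whole interaction, and in particular the final $c_h$, is now determined by the list of updates to $c_{h-1},\dots,c_{H-1}$. An update is described by its round, its index and its sign, so there are at most $(2mH)^T$ lists of length $T$. The vector $d_h$ is independent of the conditioning. For a fixed $c$ we have $\E\exp\big((2\ip{c}{d_h}-\|c\|^2)/4\big)=1$, and hence
\[
\Pr\big[2\ip{c}{d_h}-\|c\|^2>4(T+1)\kappa\big]\le e^{-(T+1)\kappa}.
\]
Take a union bound over all lists of all lengths and apply~\eqref{eq:perc}. Except with probability $\xi$, we get $K_h\le(T_{h-1}+1)/(3H)$.

Suppose that all these events hold. Since $T_h$ is nonincreasing in $h$, we get $T_h\le(T_{h-1}+1)/3$, which for nonnegative integers implies $T_h\le T_{h-1}/2$. Thus $T_{H-1}=0$. The interaction then coincides with the one in which updates of $c_{H-1}$ are disabled. The vectors $\ell$ of that interaction are independent of $z_H$, so except with probability $2me^{-\tau^2/2}\le\xi$ they all satisfy $|\ip{\ell}{z_H}|\le\tau$. The total failure probability is at most $H\xi\le2^{-3L}$. \qed

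\end{document}
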